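# Stretched-exponential uniform convergence of global approximate minimum distance estimation for analytic models

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62F10, 65D15

**Keywords:** Minimum distance estimation; Sampling; Functional optimization; Analytic continuation; Lower bounds

**Abstract.** The method of Cervellera and Macciò computes a minimum distance estimator, as a function of a sample of size $n$, by minimizing an empirical risk over $L$ design points. Their theorem concerns an error averaged over the samples. It bounds the estimation part of this error by $1/L$, up to logarithmic factors that grow with $n$. We consider the $\mathscr L^2$ distance on a bounded interval and analytic models with $k$ parameters in a box, nondegenerately identifiable at its center. For $n$ above a constant, we construct a random design and a class of maps for which, with high probability, the total error is at most $C\exp(-cL^{1/(k+3)})$ at every sample. Each map is evaluated by minimizing a polynomial in $k$ variables. The constants do not depend on $n$, and the estimator may be discontinuous. Accuracy $\varepsilon$ takes $O(\log^{k+1}(1/\varepsilon))$ training samples. This order is optimal in the worst case among model-independent designs and classes, when the risk is minimized up to a fixed, sufficiently large power of $\varepsilon$. We also prove a uniform error bound for general analytic architectures.

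## 1. Introduction

Many estimators are defined as solutions of an optimization problem that changes with the data. When estimates are needed for many data sets, it is attractive to learn the map from data to estimate in advance. This paper studies how many training points are needed to do so for the minimum distance (MD) method of Wolfowitz [22].

Let $X=[0,1]$, and let $F(\cdot,\theta)$, $\theta\in\Theta\subset\mathbb R^k$, be cumulative distribution functions (CDFs) restricted to $X$. For a sample $z=(x_1,\dots,x_n)\in X^n$, put
$$H_z(t)=\frac1n\sum_{i=1}^nK_n(t-x_i),$$
where $K_n$ is a CDF. The unit step gives the empirical CDF, and other choices give smoothed versions of it. Let $\mathcal H$ be the set of measurable functions from $X$ to $[0,1]$. For $H\in\mathcal H$, define
$$J_F(H,\theta)=\int_X|F(t,\theta)-H(t)|^p\,dt,\qquad R_F(H,\theta)=J_F(H,\theta)-\inf_{\theta'\in\Theta}J_F(H,\theta').$$
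An exact MD estimator assigns to each $z$ a zero of $R_F(H_z,\cdot)$.

**Definition 1.1.** The mean and uniform errors of a measurable map $\psi:X^n\to\Theta$ are
$$e_1(\psi)=\int_{X^n}R_F(H_z,\psi(z))\,dz,\qquad e_\infty(\psi)=\sup_{z\in X^n}R_F(H_z,\psi(z)).$$

Cervellera and Macciò [6] introduced global approximate minimum distance (GAMD) estimation, which selects $\psi$ from a class $\Gamma$ by minimizing an empirical risk over $L$ points of $X^{n+1}$. Their Theorem 3.1 shows that $e_1\to0$, under a universal approximation assumption on $\Gamma$ and a uniform bound on a Hardy–Krause variation. The estimation part of $e_1$ decays like the star discrepancy of the points. For low-discrepancy sequences this gives $1/L$ times a power of $\log L$ that grows with $n$.

No rate is given there for the approximation part. Moreover, $e_1$ is a weak criterion for large $n$: Lebesgue measure on $X^n$ concentrates on samples that look uniformly distributed, and so it nearly ignores the typical samples of every other distribution.

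Later work has addressed related questions. Mishra and Rusch [16] obtain the discrepancy rate for deep networks. Longo, Mishra, Rusch and Schwab [14] obtain higher algebraic rates, independent of the dimension, for holomorphic maps whose variables have decaying importance. Permutation symmetry is exploited for cubature in [17] and for polynomial approximation in [3]. These results require regularity of the target map, whereas the MD estimator of an analytic model can jump across a curved hypersurface (Section 4.3).

Neural estimators trained on simulated data are analyzed in [13,19]. Under analyticity conditions, Li and Yang [13] obtain guarantees averaged over tasks from a number of training sets that is nearly linear in $n$. Their training information differs from ours, since GAMD can evaluate $F$.

For a fixed finite-dimensional analytic family, finitely many generic measurements determine the unknown [1,20], and stability results are known [5]. In particular, Grohs and Trödler [10] prove stable sampling of tanh networks on compact sets of regular parameters, with a constant depending on the set and on the points. To obtain a rate for GAMD, such constants must be controlled as the class grows.

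We prove three results.

1. Let $p=2$, and let the model be analytic on a parameter box and nondegenerately identifiable at its center. For $n$ above a constant, GAMD with a suitable random design and class satisfies, with high probability,
$$e_1\le e_\infty\le C\exp(-cL^{1/(k+3)}),$$
with constants independent of $n$ (Theorem 3.1). The bound includes the approximation error. Neither uniqueness nor continuity of the MD estimator is assumed.
2. This design uses $O(\log^{k+1}(1/\varepsilon))$ training samples for accuracy $\varepsilon$. When the risk is minimized up to a fixed power of $\varepsilon$, no model-independent design and class can lower this order in the worst case (Theorem 3.2).
3. For any architecture with an analytic loss, $e_\infty$ is bounded by a power of the approximation error plus a stretched-exponential term (Theorem 3.3).

Analyticity is a stronger smoothness requirement than that of [6]. Also, the maps in the first result are not plain feedforward networks: each minimizes a polynomial in $k$ variables built from sample moments. Training solution maps of surrogate problems is an established idea in inverse optimization; see [8,11].

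Section 2 describes the class and the design, and Section 3 states the convergence results. Section 4 treats examples, and Section 5 concludes. Auxiliary facts are in Appendix A, and the proofs of the main results are in Appendix B.

## 2. The global approximate minimum distance approach with block designs

A *design* consists of points $(t_l,z_l)\in X^{n+1}$, $l=1,\dots,L$, and weights $\lambda_l\ge0$ with sum 1. The $z_l$, which may be repeated, are its *training samples*. The empirical risk is
$$\Phi_{\rm emp}(\psi)=\sum_{l=1}^L\lambda_l\,|F(t_l,\psi(z_l))-H_{z_l}(t_l)|^p. \tag{1}$$
The risk of [6] is the case $\lambda_l=1/L$. We call $\psi\in\Gamma$ a *$\tau$-minimizer* if $\Phi_{\rm emp}(\psi)\le\inf_\Gamma\Phi_{\rm emp}+\tau$.

We write $|\cdot|$ for the maximum norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathscr L^2(X)$. For $Z\subset\mathbb R^d$, let $Z_\rho$ be its open $\rho$-neighborhood in $(\mathbb C^d,|\cdot|)$. A real function on $Z$ is *$(M,\rho)$-analytic* if it extends holomorphically to $Z_\rho$ with modulus at most $M$. We always take $0<\rho\le1$. Finally, $G_\theta=G(\cdot,\theta)$, and $\nabla$ denotes the gradient in $\theta$.

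In the rest of this section, $p=2$, $K_n$ is the unit step and $\Theta=[-\frac12,\frac12]^k$. Other intervals and boxes are reduced to these by scaling.

**The models.** Fix a reference CDF $F_0$ and $\kappa>0$. Let $\mathcal A(M,\rho,\kappa)$ be the set of $(M,\rho)$-analytic functions $G$ on $X\times\Theta$ such that
$$G(\cdot,0)=F_0,\qquad \|G_\theta-F_0\|\ge\kappa|\theta|\quad\text{for all }\theta\in\Theta. \tag{2}$$
Let $\mathcal M$ consist of those $F\in\mathcal A(M,\rho,\kappa)$ for which every $F_\theta$ is nondecreasing with values in $[0,1]$.

By compactness, an analytic model satisfies the inequality in (2) for some $\kappa$ if $F_\theta\ne F_0$ for $\theta\neq0$ and the components of $\nabla F(\cdot,0)$ are linearly independent. This is what we mean by nondegenerate identifiability at the center.

**The class.** Put $\rho'=\rho^2/24$ and $\mathcal A'=\mathcal A(M+1,\rho',\kappa/2)$, so that $\mathcal M\subset\mathcal A'$. Let $\mathcal G_D$ be the set of $G\in\mathcal A'$ such that $P=G-F_0$ is a polynomial of degree at most $D$ in each of its $k+1$ variables. Define $J_G$ and $R_G$ as for $F$. For $G\in\mathcal G_D$, fix any measurable rule $\psi_G:\mathcal H\to\Theta$ with
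$$R_G(H,\psi_G(H))\le e^{-D}. \tag{3}$$
Our class is $\Gamma_D=\{z\mapsto\psi_G(H_z):G\in\mathcal G_D\}$. Its parameters are the coefficients of $P$.

Up to a term free of $\theta$, we have $J_G(H_z,\theta)=\|P_\theta\|^2+2\langle P_\theta,F_0-H_z\rangle$. This is a polynomial in $\theta$ that depends on $z$ only through its first $D+1$ moments. Computing the moments takes $O(nD)$ operations. For fixed $k$, a point satisfying (3) can then be found with a number of arithmetic operations polynomial in $D$ [18]. No evaluation of $F$ is needed after training.

**The design.** Let $n\ge r\ge2$. Write $n=n_1+\dots+n_r$ with $n_j\in\{\lfloor n/r\rfloor,\lceil n/r\rceil\}$, so that $\omega_j=n_j/n\in[1/(2r),2/r]$. For $v\in X^r$, let $z(v)\in X^n$ be the block sample in which $v_j$ occurs $n_j$ times. Its empirical CDF is
$$H_v=\sum_{j=1}^r\omega_j1_{[v_j,1]}.$$

Let $m=2br^2D^2$, where $b$ is the absolute constant of Lemma A.1. Let $\mathcal V$ be the set of $v\in(X\cap m^{-1}\mathbb Z)^r$ for which $0,1,v_1,\dots,v_r$ are pairwise at least $1/(2r^2)$ apart. Draw $v^1,\dots,v^N$ independently and uniformly from $\mathcal V$, and use the $z(v^i)$ as training samples.

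The coordinates of $v^i$ cut $X$ into $r+1$ intervals. We pair $z(v^i)$ with nodes $t$ chosen in one of two ways.

* *Equal weights.* An interval of length $\ell$ receives the $m\ell\ge bD^2$ nodes of Lemma A.1. Then $L=Nm$ and $\lambda_l=1/L$.
* *Gaussian weights.* Each interval receives the $D$-point Gauss–Legendre rule, with the weights divided by $N$. Then $L=N(r+1)D$.

In both cases, the rule attached to a training sample is exact for functions that are polynomials of degree at most $D$ on each open interval. The class and the law of the design are the same for all $F\in\mathcal M$.

The analysis rests on the fact that the MD estimator determines the model in a stable way.

**Proposition 2.1.** *There are $r,C,c>0$, depending only on $k,M,\rho,\kappa$, with the following property. Let $n\ge r$, $F\in\mathcal M$ and $G\in\mathcal A'$. Suppose that for every $z\in X^n$ some $\theta\in\Theta$ satisfies both $R_F(H_z,\theta)\le\delta$ and $R_G(H_z,\theta)\le\delta$. Then*
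$$\sup_{\theta\in\Theta}\|G_\theta-F_\theta\|\le C\delta^c.$$

The proof, given in Appendix B, uses two classical ideas. First, two estimating equations with the same solutions differ by a matrix factor. This is Osband's principle [7], of which we need a quantitative version for block samples. It implies that the surfaces $\theta\mapsto F_\theta$ and $\theta\mapsto G_\theta$ have common normal spaces. Second, surfaces with common normals stay at constant distance, as parallel curves do. By (2), that distance is zero.

## 3. Convergence results

We begin with the class and design of Section 2.

**Assumption 3.1.** The exponent is $p=2$, $K_n$ is the unit step, $\Theta=[-\frac12,\frac12]^k$, and $F\in\mathcal M$.

**Theorem 3.1.** *There are integers $r,C_0$ and constants $C,c>0$, depending only on $k,M,\rho,\kappa$, such that the following holds under Assumption 3.1. Let $n\ge r$, $D\ge C$ and $N=C_0(D+1)^{k+1}$. With probability at least $1-e^{-cN}$, every $e^{-D}$-minimizer $\psi_G$ of (1) over $\Gamma_D$ satisfies*
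$$e_1(\psi_G)\le e_\infty(\psi_G)\le\sup_{H\in\mathcal H}R_F(H,\psi_G(H))\le Ce^{-cD}. \tag{4}$$
*In particular, after a change of constants, these errors are at most*
$$C\exp(-cL^{1/(k+3)})\quad\text{with equal weights},\qquad C\exp(-cL^{1/(k+2)})\quad\text{with Gaussian weights}.$$

It is easy to see that $\Gamma_D$ contains an accurate map, since $F$ can be approximated by polynomials. The content of the theorem is that risk minimization finds one. The risk sees only the values of a map at $N$ samples. These values nevertheless force accuracy everywhere, including near discontinuities that no training sample approaches.

Since (4) holds for all $H\in\mathcal H$, one training run serves every sample size and every smoothing kernel. The restrictions on $n$ and $K_n$ concern only the training stage.

If $D$ is a sufficiently large multiple of $\log n$, the right side of (4) is at most $n^{-2}$. Thus $L=O(\log^{k+3}n)$ equally weighted points give an estimate whose $\mathscr L^2$ distance from the empirical CDF is within $1/n$ of the minimum, for every sample.

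Next we bound the number of training samples from below.

**Theorem 3.2.** *Let $F_0(t)=t$ and $\rho=1$. For each $k$ there are $M,\kappa,r,\varepsilon_0,c>0$ such that the following holds in the setting of Assumption 3.1. Let $n\ge r$, $0<\varepsilon\le\varepsilon_0$ and $0<\tau\le\frac12$. Fix any nonempty class $\Gamma$ of maps $X^n\to\Theta$ and any random design with at most $N$ distinct training samples, neither depending on $F$. Suppose that for each $F\in\mathcal M$, with probability at least $\frac12$, every $\tau$-minimizer has $e_\infty\le\varepsilon$. Then*
$$N\log(1/\tau)\ge c\log^{k+2}(1/\varepsilon).$$

The number of nodes $t_l$ and the weights are unrestricted here. Take $\tau=\varepsilon^A$, with $A$ a sufficiently large constant. For this family of models, Theorems 3.1 and 3.2 then show that the least possible number of training samples is
$$N\asymp\log^{k+1}(1/\varepsilon),$$
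uniformly in $n\ge r$.

Finally, we consider general architectures. Now $p$, $K_n$ and $\Theta$ are arbitrary, and $\Gamma=\{\psi(\cdot,\alpha):\alpha\in\Lambda\}$ is a class of maps $X^n\to\Theta$ with $\Lambda=[-1,1]^q$. Its approximation error is $\epsilon_\Gamma=\inf_{\psi\in\Gamma}e_\infty(\psi)$. We replace the variation bound of [6] with an analyticity bound on the same loss.

**Assumption 3.2.** For some $M\geq 1$ and $\rho,\sigma\in(0,1]$, the function
$$U(t,z,\alpha)=|F(t,\psi(z,\alpha))-H_z(t)|^p$$
extends holomorphically to $(X^{n+1})_\rho\times\Lambda_\sigma$ with modulus at most $M$.

**Theorem 3.3.** *Under Assumption 3.2, there are $C_0,C,c>0$, depending only on $M$ and $\rho$, such that the following holds. Let $D\ge2$ and $N=\lceil C_0q\log(D/\sigma)\rceil$. Draw $N$ training samples independently and uniformly from $X^n$, pair each with the $bD^2$ nodes of Lemma A.1, and use equal weights. With probability at least $1-e^{-cN}$, every $e^{-D}$-minimizer $\psi$ satisfies*
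$$e_\infty(\psi)\le C\left(\epsilon_\Gamma+e^{-cD}\right)^{c/\log(2n)}.$$
*In particular, if $\epsilon_\Gamma=0$, then, after a change of constants,*
$$e_1(\psi)\le e_\infty(\psi)\le C\exp\left(-\frac{c}{\log(2n)}\sqrt{\frac{L}{q\log(L/\sigma)}}\right).$$

The condition $\epsilon_\Gamma=0$ follows from the Lipschitz and universal approximation assumptions of [6], when the latter is read uniformly in $z$. It is a strong condition, and Theorem 3.1 does not need it.

Assumption 3.2 holds for some $M,\rho,\sigma$ whenever $p$ is even, the model and the kernel are analytic, and $\psi$ is a tanh network with bounded weights and values in $\Theta$. These constants depend on the weight bounds and on the kernel bandwidth, and through them they may depend on $n$.

## 4. Case studies

We check the hypotheses of Theorem 3.1 for the two families considered in [6] and for a model with a discontinuous estimator. No simulations are reported.

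### 4.1. Rayleigh distribution

Let $F(t,\vartheta)=1-\exp(-t^2/(2\vartheta^2))$, with $t\in[0,50]$ and $\vartheta$ in a compact subinterval of $(0,\infty)$. This function is analytic, and its $\vartheta$-derivative is negative for $t>0$. Hence (2) holds after scaling. Theorem 3.1 applies, also at samples whose estimate is an endpoint of the parameter interval.

### 4.2. Mixtures of Gaussians

Let $F=\beta\,\mathcal N(t-\mu_1)+(1-\beta)\,\mathcal N(t-\mu_2)$, where $\mathcal N$ is the standard normal CDF. Let $t$ range over a bounded interval, $\beta$ over $[0,1]$, and $\mu_1,\mu_2$ over disjoint compact intervals. Distinct translates of $\mathcal N$, together with their first derivatives, are linearly independent on every interval. So the center of the box is nondegenerately identifiable, and Theorem 3.1 applies. The loss of identifiability at $\beta\in\{0,1\}$ does not matter.

### 4.3. A discontinuous estimator

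Let $F(t,\theta)=t+a(\theta\sin\pi t+\theta^2\sin2\pi t)$, with $a=1/100$ and $|\theta|\le\frac12$. This is an analytic family of CDFs satisfying (2). Put $h_j=(j\pi n)^{-1}\sum_i\cos(j\pi x_i)$. Up to a term free of $\theta$,
$$J_F(H_z,\theta)=\tfrac12a^2(\theta^2+\theta^4)-2a(h_1\theta+h_2\theta^2).$$
Where $h_2>a$ and $h_1\ne0$, the MD estimate is $\frac12\operatorname{sign}h_1$. For even $n$, the hypersurface $h_1=0$ crosses this region, as one sees by placing half of the observations near each endpoint. Hence the estimator is not a uniform limit of continuous maps, although Theorem 3.1 applies.

## 5. Conclusions and future work

For the $\mathscr L^2$ distance and analytic models satisfying (2), GAMD can be implemented so that its total error decays at a stretched-exponential rate, uniformly over samples and sample sizes. The number of training samples has the optimal order in the sense of Theorem 3.2.

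The optimal total number $L$ of points remains open. In the same setting, it lies between constant multiples of $\log^{k+1}(1/\varepsilon)$ and $\log^{k+2}(1/\varepsilon)$ when weights are allowed. We have not optimized the constants, which may be large. It would also be useful to treat finitely smooth models.

## Appendix A. Quadrature, analytic continuation and sampling

We use the following classical form of Chebyshev approximation. If $f$ is $(M,\rho)$-analytic on a unit cube $Z\subset\mathbb R^d$, there is a real polynomial $Q$ of degree at most $D$ in each variable such that
$$|f-Q|\le Ce^{-cD}\quad\text{on }Z_{\rho'},\qquad\rho'=\rho^2/24, \tag{5}$$
where $C,c$ depend only on $d,M,\rho$. To see this, truncate the tensor Chebyshev series. The product of the Bernstein ellipses with parameter $1+\rho$ lies in $Z_\rho$, and the product with parameter $1+\rho/2$ contains $Z_{\rho'}$.

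**Lemma A.1.** *There is an absolute integer $b$ such that, for all integers $D\ge1$ and $m\ge bD^2$, every bounded interval has an equal-weight quadrature rule with $m$ interior nodes, possibly repeated, that is exact for degree $D$.*

*Proof.* With nodes in the closed interval, this is Bernstein's theorem in the form of [9, Theorem 1.1] for the constant weight. Apply it on $[0,1]$ with degree $2D$. The rule has at least $D$ distinct interior nodes $t_j$, since otherwise it would assign the value zero to $t(1-t)\prod_j(t-t_j)^2$, which has degree at most $2D$.

The Jacobian of the first $D$ power sums with respect to $D$ distinct interior nodes is nonsingular. By the implicit function theorem, any nodes at the endpoints can be moved inside while these sums are preserved. □

The next lemma combines the ray argument of Brudnyi and Ganzburg [4] with a standard potential estimate.

**Lemma A.2.** *Let $f$ be $(M,\rho)$-analytic on a unit cube $Z\subset\mathbb R^d$, and let $|f|\le\delta\le M$ on a subset of measure at least $\mu>0$. Then*
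$$\sup_Z|f|\le M(\delta/M)^\gamma,\qquad\gamma=\frac{c_\rho}{\log(4ed/\mu)},$$
*where $c_\rho>0$ depends only on $\rho$.*

*Proof.* We may assume that $M=1$ and $\delta>0$. Fix an interior point $y$, and parametrize $Z$ by $y+u(y'-y)$, with $y'\in\partial Z$ and $u\in[0,1]$. Under Lebesgue measure, $u$ is independent of $y'$ and has density $d\,u^{d-1}\le d$. Hence, for some $y'$, the function $g(u)=f(y+u(y'-y))$ satisfies $|g|\le\delta$ on a compact set $E\subset[0,1]$ of length $\ell\ge\mu/d$. It is holomorphic and bounded by 1 on $\Omega=[0,1]_\rho$.

Let $\mathfrak g$ be the Green function of $\Omega$, and put $w(u)=\ell^{-1}\int_E\mathfrak g(u,x)\,dx$. Comparison with a disc gives $\mathfrak g(u,x)\le\log(2/|u-x|)$ for $x\in[0,1]$, so $w\le\log(4e/\ell)$. The function
$$\log|g|+\frac{\log(1/\delta)}{\log(4e/\ell)}\,w$$
is subharmonic on $\Omega\setminus E$, and its upper limits on $E$ and on $\partial\Omega$ are nonpositive. It is therefore nonpositive on $\Omega$. Evaluate it at 0, and use $w(0)\ge c_\rho:=\inf_{x\in[0,1]}\mathfrak g(0,x)>0$. □

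We also need a version for grids.

**Lemma A.3.** *Put $C_r=(2^{r+2}e)^r$. Let $V\subset\mathbb R^r$ be a closed cube with center $v^0$ and half-side $s$. Let $f$ be holomorphic with $|f|\le1$ on the polydisc $|v-v^0|<2C_rs$. Suppose that $|f|\le\delta\le1$ on at least half of $V\cap m^{-1}\mathbb Z^r$, and that $sm\ge C_r\log(1/\delta)$. Then*
$$\sup_V|f|\le6\,\delta^{\log2/\log(2C_r)}.$$

*Proof.* Let $d=\lfloor\log(1/\delta)/\log(2C_r)\rfloor$. The claim is trivial if $d=0$, so let $d\ge1$.

First consider a univariate polynomial of degree at most $d$ that is bounded by 1 on a fraction $\mu\ge2^{-r}$ of the grid points in an interval of length $2s$. Since $\mu sm\ge3d$, we can select $d+1$ of these points with consecutive gaps at least $\mu s/d$. Lagrange interpolation bounds the polynomial on the interval by
$$\sum_{i=0}^d\frac{(2d/\mu)^d}{i!\,(d-i)!}\le(4e/\mu)^d.$$

If a subset occupies a fraction $\mu$ of a product grid, then it occupies a fraction at least $\mu/2$ of each line in a family comprising at least a fraction $\mu/2$ of the grid lines parallel to the last axis. Apply the univariate bound on these lines, and induct on the dimension in each transversal slice. It follows that a polynomial of degree at most $d$ that is bounded by 1 on half of $V\cap m^{-1}\mathbb Z^r$ is bounded by $C_r^d$ on $V$.

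The Taylor polynomial of $f$ at $v^0$ of total degree $d$ has error at most $(2C_r)^{-d}$ on $V$. Since $\delta\le(2C_r)^{-d}$,
$$\sup_V|f|\le(2C_r)^{-d}+C_r^d\big(\delta+(2C_r)^{-d}\big)\le3\cdot2^{-d},$$
which gives the claim. □

**Lemma A.4.** *Let $\mu_N$ be the empirical measure of $N\ge q$ independent points with law $\mu$. Let $P(y,\alpha)$ be a real polynomial of degree at most $d$ in $\alpha\in\mathbb R^q$, with coefficients that are Borel functions of $y$, and let $\eta>0$. Outside an event of probability at most $4(8edN/q)^qe^{-\eta N/4}$, every set $E=\{y:P(y,\alpha)>0\}$ satisfies*
$$\mu(E)\le2\mu_N(E)+\eta.$$

*Proof.* By Warren's theorem [21], $j\ge q$ polynomials of degree at most $d$ in $q$ variables have at most $(4edj/q)^q$ strict sign patterns. Subtracting a small positive constant from the polynomials shows that the sets $E$ cut out at most $S=(8edN/q)^q$ subsets of any $2N$ points.

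The Vapnik–Chervonenkis relative deviation inequality [2] states that, outside an event of probability at most $4Se^{-\eta N/4}$, all these sets satisfy $\mu(E)-\mu_N(E)\le\sqrt{\eta\mu(E)}$. The right side is at most $(\eta+\mu(E))/2$. □

## Appendix B. Proofs

Until the proof of Theorem 3.3, Assumption 3.1 is in force. The positive constants $C,c$ may change from line to line and depend only on $k,M,\rho,\kappa$. By Cauchy's estimates, the derivatives of any fixed order of all $G\in\mathcal A'$ are uniformly bounded on $(X\times\Theta)_{\rho'/2}$.

Define
$$S_G(v,\theta)=\tfrac12\nabla J_G(H_v,\theta)=\int_0^1G(t,\theta)\nabla G(t,\theta)\,dt-\sum_{j=1}^r\omega_j\int_{v_j}^1\nabla G(t,\theta)\,dt. \tag{6}$$
The right side is holomorphic and bounded by $C$ on $(X^r\times\Theta)_{\rho'/2}$. We first find a cube of block samples on which the MD estimator is regular.

**Lemma B.1.** *There are an integer $r\ge2k+1$ and $s>0$, depending only on $k,M,\rho,\kappa$, such that for all $F\in\mathcal M$ and $n\ge r$ there is a closed cube $V\subset X^r$, with center $v^0$ and half-side $s$, having the following properties.*

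(a) *For $v\in V$, the numbers $0,1,v_1,\dots,v_r$ are pairwise at least $1/(2r^2)$ apart.*

(b) *For $v\in V$, the function $J_F(H_v,\cdot)$ has a unique minimizer $\theta(v)$. It satisfies $|\theta(v)|\le\frac18$, and $R_F(H_v,\theta)\ge c|\theta-\theta(v)|^2$ on $\Theta$.*

(c) *For $v\in V$, the three $k\times k$ matrices*
$$\partial_\theta S_F(v,\theta(v)),\qquad[\nabla F(v_j,\theta(v))]_{j=1}^k,\qquad[\nabla F(v_j,\theta(v))]_{j=k+1}^{2k}$$
*have inverses bounded by $C$. Also, $\|\xi\cdot\nabla G(\cdot,\theta(v))\|\ge\kappa|\xi|/4$ for all $G\in\mathcal A'$ and $\xi\in\mathbb R^k$.*

(d) *The map $\theta(v)$ and, for every $G\in\mathcal A'$, the residual*
$$f_G(v)=S_G(v,\theta(v))$$
*extend holomorphically to $|v-v^0|<2C_rs$, where they are bounded by $C$.*

*Proof.* Letting $\theta\to0$ in (2) gives $\|\xi\cdot\nabla G(\cdot,0)\|\ge\kappa|\xi|/2$ for $G\in\mathcal A'$. In particular, the Gram matrix $\Sigma(\theta)$ of the components of $\nabla F(\cdot,\theta)$ satisfies $\Sigma(0)\succeq cI$. Expanding the determinants gives Andréief's identity
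$$\int_{X^k}\big(\det[\nabla F(y_j,0)]_{j=1}^k\big)^2\,dy=k!\det\Sigma(0).$$
So we can fix $y_1,\dots,y_k\in X$ at which the determinant on the left has modulus at least $c$. Note also that
$$\tfrac12\nabla^2J_F(H,\theta)=\Sigma(\theta)+\langle\nabla^2F_\theta,F_\theta-H\rangle.$$

By the derivative bounds, there is a constant $a\in(0,\frac14]$ such that, whenever $|\theta|\le a$:

* $\|\xi\cdot\nabla G_\theta\|\ge\kappa|\xi|/4$ for all $G\in\mathcal A'$;
* $[\nabla F(y'_j,\theta)]_{j=1}^k$ has inverse bounded by $C$ if $y'\in X^k$ and $|y'-y|\le a$;
* $\nabla^2J_F(H,\theta)\succeq cI$ if $\|H-F_0\|\le a$.

Suppose that
$$\|H-F_0\|\le\min(a,\kappa a/4). \tag{7}$$
Then $\|F_\theta-H\|\ge\kappa|\theta|-\kappa a/4$. Comparison with $\theta=0$ shows that every minimizer of $J_F(H,\cdot)$ has $|\theta|\le a/2$, and that $R_F(H,\theta)\ge\kappa^2a^2/2$ for $|\theta|>a$. Strong convexity on $|\theta|\le a$ now gives uniqueness, and quadratic growth on all of $\Theta$.

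To construct $v^0$, start with
$$v_j=\inf\{t\in X:F_0(t)\ge\omega_1+\dots+\omega_j\},\qquad\inf\emptyset=1.$$
Then $|H_v-F_0|\le2/r$ on $[0,1)$. Replace the first $2k$ coordinates by $y_1,\dots,y_k,y_1,\dots,y_k$. This changes $H_v$ by at most $4k/r$.

Next move the coordinates, one at a time and each by at most $2/r$, to distinct points of $r^{-2}\mathbb Z\cap(0,1)$. This is possible for $r\ge4$, since each coordinate has at least $r$ such points within reach. It changes $H_v$ by at most $2/r$ in $\mathscr L^1$. Call the resulting vector $v^0$.

Every real $v$ with $|v-v^0|\le1/(4r^2)$ satisfies the separation in (a) and $\|H_v-F_0\|\le Cr^{-1/2}$. Its first $2k$ coordinates are within $3/r$ of the corresponding $y_j$. Fix $r$ so large that (7) holds for these $H_v$ and $3/r\le a$. This gives (a)–(c) for any $s\le1/(4r^2)$.

Finally, apply the holomorphic implicit function theorem to $S_F=0$ at $(v^0,\theta(v^0))$. The bounds on (6) and on the inverse of $\partial_\theta S_F$ are uniform. So there is a holomorphic solution on a polydisc of constant radius $s_0>0$, with values within $\min(a,\rho')/4$ of $\theta(v^0)$. For real $v$ the solution is real, by local uniqueness. If also $|v-v^0|\le1/(4r^2)$, it equals the minimizer, by strong convexity. Taking $s=\min\{1/(4r^2),s_0/(2C_r)\}$ gives (d). □

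From now on, $r$, $V$ and $f_G$ are those of Lemma B.1.

**Lemma B.2.** *Let $G\in\mathcal A'$ and $v\in V$. If some $\theta\in\Theta$ satisfies $R_F(H_v,\theta)\le\delta$ and $R_G(H_v,\theta)\le\delta$, then $|f_G(v)|\le C\sqrt\delta$.*

*Proof.* Since $f_G$ is bounded, we may assume that $\delta$ is positive and below a small constant. By Lemma B.1(b), $|\theta-\theta(v)|\le C\sqrt\delta$. Hence the points $\theta\pm\sqrt\delta\,\mathbf e_i$ lie in $\Theta$, where the $\mathbf e_i$ are the coordinate vectors. At these points $J_G(H_v,\cdot)$ is at least $J_G(H_v,\theta)-\delta$. Taylor's formula gives $|S_G(v,\theta)|\le C\sqrt\delta$. The claim follows because $S_G$ is Lipschitz in $\theta$. □

**Lemma B.3.** *For every $G\in\mathcal A'$,*
$$\sup_{\theta\in\Theta}\|G_\theta-F_\theta\|\le C\big(\sup_V|f_G|\big)^c.$$

*Proof.* Let $\delta>0$ be any upper bound for $|f_G|$ on $V$. We may assume that $\delta$ is below a small constant.

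*Step 1: the tangent spaces nearly agree.* Difference quotients with step $\sqrt\delta$, together with the second-derivative bound from Lemma B.1(d), give $|\partial_{v_j}f_G|\le C\sqrt\delta$ on $V$.

Put $A_G=\partial_\theta S_G(v,\theta(v))$, and define $A_F$ likewise. By (6), $\partial_{v_j}S_G=\omega_j\nabla G(v_j,\theta)$. Differentiating $S_F(v,\theta(v))=0$ gives
$$\partial_{v_j}\theta(v)=-\omega_jA_F^{-1}\nabla F(v_j,\theta(v)). \tag{8}$$
Since $\omega_j\ge1/(2r)$, it follows that, for all $j$,
$$\nabla G(v_j,\theta(v))-A_GA_F^{-1}\nabla F(v_j,\theta(v))=\omega_j^{-1}\partial_{v_j}f_G(v)=O(\sqrt\delta). \tag{9}$$

Let $V'$ be the slice of $V$ through $v^0$ on which only $v_{k+1},\dots,v_{2k+1}$ vary. For $\theta\in\theta(V')$, define
$$B(\theta)=[\nabla G(v_j^0,\theta)]_{j=1}^k\,\big([\nabla F(v_j^0,\theta)]_{j=1}^k\big)^{-1},\qquad E(t,\theta)=\nabla G(t,\theta)-B(\theta)\nabla F(t,\theta).$$
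By Lemma B.1(c), $B$ is bounded. For $v\in V'$, equation (9) with $j\le k$ gives $A_GA_F^{-1}=B(\theta(v))+O(\sqrt\delta)$. With $j=2k+1$, it then gives
$$|E(v_{2k+1},\theta(v))|\le C\sqrt\delta.$$

Consider the map $v\mapsto(v_{2k+1},\theta(v))$ from $V'$ to $\mathbb R^{k+1}$. By (8) and Lemma B.1(c), its Jacobian is block triangular with bounded inverse. Its second derivatives are bounded. By the inverse function theorem, its image contains a cube $I\times\Theta_1$ with side at least $c$.

For each $\theta\in\Theta_1$, the components of $E(\cdot,\theta)$ are $(C,\rho'/2)$-analytic on $X$ and are $O(\sqrt\delta)$ on $I$. Lemma A.2 gives
$$|E(t,\theta)|\le C\delta^c\qquad(t\in X,\ \theta\in\Theta_1). \tag{10}$$

*Step 2: the difference is nearly normal to both surfaces.* Fix $\theta\in\Theta_1$. Lemma B.1(c) and (10) give
$$\kappa|\xi|/4\le C|B(\theta)^{\mathsf T}\xi|+C\delta^c|\xi|\qquad(\xi\in\mathbb R^k).$$
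For small $\delta$, the inverse of $B(\theta)$ is therefore bounded by $C$.

Put $\Delta=G-F$, and choose $v\in V'$ with $\theta(v)=\theta$. Since $\langle\nabla F_\theta,F_\theta-H_v\rangle=0$,
$$f_G(v)=\langle\nabla G_\theta,G_\theta-H_v\rangle=B(\theta)\langle\nabla F_\theta,\Delta_\theta\rangle+O(\delta^c).$$
Hence $\langle\nabla F_\theta,\Delta_\theta\rangle=O(\delta^c)$. By (10), also $\langle\nabla G_\theta,\Delta_\theta\rangle=O(\delta^c)$.

*Step 3: the distance is nearly constant.* Let $\phi(\theta)=\int_X\Delta(t,\theta)^2\,dt$. Its gradient is $2\langle\nabla G_\theta-\nabla F_\theta,\Delta_\theta\rangle$, which is $O(\delta^c)$ on $\Theta_1$ by Step 2. The components of $\nabla\phi$ are $(C,\rho'/2)$-analytic on $\Theta$. Lemma A.2 therefore gives $|\nabla\phi|\le C\delta^c$ on all of $\Theta$, with a smaller $c$. Since $\phi(0)=0$ by (2), we obtain $\phi\le C\delta^c$ on $\Theta$. □

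**Proof of Proposition 2.1.** Apply Lemma B.2 to the samples $z(v)$, $v\in V$, and then apply Lemma B.3. □

**Proof of Theorem 3.1.** For $G\in\mathcal G_D$ and $H\in\mathcal H$, we have $|J_F(H,\theta)-J_G(H,\theta)|\le C\|G_\theta-F_\theta\|$. With (3), this gives
$$\sup_{H\in\mathcal H}R_F(H,\psi_G(H))\le e^{-D}+C\sup_\theta\|G_\theta-F_\theta\|. \tag{11}$$

*Step 1: the class contains an accurate map.* Let $Q$ approximate $F$ as in (5), and put
$$G^*(t,\theta)=F_0(t)+Q(t,\theta)-Q(t,0).$$
The difference $G^*-F$ is bounded by $Ce^{-cD}$ on $(X\times\Theta)_{\rho'}$ and vanishes at $\theta=0$. By Cauchy's estimates, it is bounded by $Ce^{-cD}|\theta|$ on $X\times\Theta$. Thus $G^*\in\mathcal G_D$ for large $D$, and (11) gives $e_\infty(\psi_{G^*})\le Ce^{-cD}$.

*Step 2: minimizers have small residuals at the training samples.* For constant $h\in[0,1]$, the function $(F_\theta-h)^2$ is $((M+1)^2,\rho)$-analytic on $X$. By (5) and the exactness of the quadrature rules, every map $\psi:X^n\to\Theta$ satisfies
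$$\Big|\Phi_{\rm emp}(\psi)-\frac1N\sum_{i=1}^NJ_F\big(H_{v^i},\psi(z(v^i))\big)\Big|\le Ce^{-cD}.$$
Let $\psi_G$ be an $e^{-D}$-minimizer. Comparison with $\psi_{G^*}$ gives
$$\frac1N\sum_{i=1}^NR_F(H_{v^i},\psi_G(H_{v^i}))\le Ce^{-cD}.$$
The terms are nonnegative, so each is at most $CNe^{-cD}$. By (3) and Lemma B.2,
$$|f_G(v^i)|\le\delta:=C\sqrt N\,e^{-cD}\qquad\text{whenever }v^i\in V. \tag{12}$$
The number $\delta$ depends neither on $G$ nor on the random draw.

*Step 3: the residuals are small on half of a grid.* Let $\mu$ be the uniform law on $\mathcal V$, and let $T=V\cap m^{-1}\mathbb Z^r$. By Lemma B.1(a), $T\subset\mathcal V$. For large $D$,
$$\mu(T)\ge\Big(\frac{2sm-1}{m+1}\Big)^r\ge s^r.$$

Let $\alpha\in\mathbb R^q$, $q=(D+1)^{k+1}$, be the coefficient vector of $G-F_0$. The point $\theta(v)$ does not depend on $G$. So (6) shows that each component $f_{G,j}(v)$ is a polynomial of degree at most 2 in $\alpha$. Apply Lemma A.4 with $\eta=s^r/2$ to
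$$P(v,\alpha)=1_T(v)\Big(\sum_{j=1}^kf_{G,j}(v)^2-k\delta^2\Big),$$
understood as zero outside $T$. Since $N=C_0q$, the exceptional probability is at most
$$4(32eC_0)^qe^{-\eta C_0q/4}\le e^{-\eta N/8},$$
provided that $C_0$ is large enough in terms of $\eta$.

For every $e^{-D}$-minimizer, (12) shows that the set $\{v:P(v,\alpha)>0\}$ contains no $v^i$. Outside the exceptional event, its measure is therefore at most $\eta\le\mu(T)/2$. Thus $|f_G|\le\sqrt k\,\delta$ on at least half of $T$.

*Step 4: conclusion.* With $C_0$ fixed, $N$ is polynomial in $D$, so $\sqrt k\,\delta\le Ce^{-cD}$ with new constants. Since $m\ge D^2$, Lemma A.3 applies for large $D$ to each component of $f_G$, divided by the bound in Lemma B.1(d). It gives $\sup_V|f_G|\le Ce^{-cD}$. Lemma B.3 and (11) now prove (4).

Finally, $L\le CD^{k+3}$ with equal weights and $L\le CD^{k+2}$ with Gaussian weights. □

**Proof of Theorem 3.2.** We use a packing of analytic functions in the manner of Kolmogorov and Tikhomirov [12]. Constants now depend only on $k$.

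Let $W$ be a large integer and $d\ge1$. Consider all polynomials $P(t,\theta)$ of degree less than $d$ in each variable whose coefficients belong to $W^{-2d}\{0,1,\dots,W^d-1\}$. There are $W^{d^{k+2}}$ of them. Put
$$F^P(t,\theta)=t+\frac{t(1-t)}k\Big(\sum_{j=1}^k\theta_jt^{j-1}+\theta_1P(t,\theta)\Big).$$

For $P=0$, the $t$-derivative is at least $\frac12$, because $|(t^j(1-t))'|\le1$ on $X$. By linear independence, this model satisfies (2) with some positive constant, which we call $2\kappa$.

On $(X\times\Theta)_1$ all coordinates have modulus less than 2, so $|P|\le(2^{k+1}/W)^d$ there. By Cauchy's estimate, the same bound holds for $\partial_tP$ on $X\times\Theta$. Also, $F^P(0,\theta)=0$ and $F^P(1,\theta)=1$. We can therefore fix $W$ and $M$ so that all $F^P$ belong to $\mathcal M$, for every $d$.

If $P\ne P'$, then $F^P-F^{P'}$ is a polynomial of degree at most $d+1$ in each variable with a coefficient of modulus at least $k^{-1}W^{-2d}$. Expansion in tensor Legendre polynomials shows that every coefficient of such a polynomial is at most $C^d$ times its $\mathscr L^2(X\times\Theta)$ norm. Hence
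$$\sup_\theta\|F^P_\theta-F^{P'}_\theta\|\ge e^{-C_1d}.$$
Choose $d=\lfloor c_1\log(1/\varepsilon)\rfloor$, with $c_1$ and $\varepsilon_0$ so small that $d\ge1$ and $e^{-C_1d}$ exceeds the bound $C\varepsilon^c$ of Proposition 2.1. Then no map has $e_\infty\le\varepsilon$ for two different models $F^P$.

Fix a realization of the design. Call $P$ *solved* if every $\tau$-minimizer for $F^P$ has $e_\infty\le\varepsilon$ for $F^P$. For each solved $P$, choose a $\tau/2$-minimizer $\psi^P$. For any of our models,
$$|\Phi_{\rm emp}(\psi)-\Phi_{\rm emp}(\psi')|\le C_2\max_l|\psi(z_l)-\psi'(z_l)|.$$
Partition $\Theta^N$ into at most $(C/\tau)^{kN}$ cells of diameter at most $\tau/(2C_2)$.

Suppose that $P\neq P'$ are solved, and that the vectors of values of $\psi^P$ and $\psi^{P'}$ at the training samples lie in the same cell. Then $\psi^{P'}$ is also a $\tau$-minimizer for $F^P$. It has $e_\infty\le\varepsilon$ for both models, which is impossible.

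So at most $(C/\tau)^{kN}$ polynomials are solved. Taking expectations over the design gives
$$\tfrac12W^{d^{k+2}}\le(C/\tau)^{kN}.$$
The theorem follows on taking logarithms. □

**Proof of Theorem 3.3.** The argument is of small-ball type; compare [15]. Constants depend only on $M$ and $\rho$.

Choose $\alpha^*$ with $e_\infty(\psi(\cdot,\alpha^*))\le\epsilon_\Gamma+e^{-D}$, and put
$$f(z,\alpha)=\int_X\big(U(t,z,\alpha)-U(t,z,\alpha^*)\big)\,dt.$$
This function is holomorphic and bounded by $2M$ on $(X^n)_\rho\times\Lambda_\sigma$. On $X^n\times\Lambda$,
$$f(z,\alpha)=R_F(H_z,\psi(z,\alpha))-R_F(H_z,\psi(z,\alpha^*))\ge-\epsilon_\Gamma-e^{-D}. \tag{13}$$

Put $\delta=\epsilon_\Gamma+e^{-cD}$, with $c>0$ sufficiently small. Since $e_\infty\le1$, we may assume that $\delta\le1$. Let $z^1,\dots,z^N$ be the training samples, and let $\hat\alpha$ be the parameter of an $e^{-D}$-minimizer. By (5) and Lemma A.1, $N^{-1}\sum_if(z^i,\hat\alpha)\le C\delta$. With (13), this gives
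$$\frac1N\sum_{i=1}^N|f(z^i,\hat\alpha)|\le C\delta.$$

Cover $\Lambda$ with at most $(C/\sigma)^q$ cubes of half-side $\sigma/2$ centered in $\Lambda$. On each cube, the Taylor polynomial $Q(z,\alpha)$ of $f$ of total degree $D$ in $\alpha$ is real and has error at most $2M2^{-D}$, uniformly in $z\in X^n$. For a cube containing $\hat\alpha$, we get $N^{-1}\sum_i|Q(z^i,\hat\alpha)|\le C_1\delta$. So $|Q(z^i,\hat\alpha)|>8C_1\delta$ for at most $N/8$ indices $i$.

For each cube, apply Lemma A.4 to $Q^2-(8C_1\delta)^2$ with $\eta=\frac14$. For large $C_0$, the total exceptional probability is at most
$$4\Big(\frac{CDN}{\sigma q}\Big)^qe^{-N/16}\le e^{-N/32}.$$
Outside this event, the set $\{z:|Q(z,\hat\alpha)|>8C_1\delta\}$ has measure at most $\frac12$, for every minimizer $\hat\alpha$. Hence $|f(\cdot,\hat\alpha)|\le C\delta$ on at least half of $X^n$.

Lemma A.2 gives $\sup_z|f(z,\hat\alpha)|\le C\delta^{c/\log(2n)}$, and (13) yields the first bound. The second follows from $L=bD^2N\le CqD^2\log(L/\sigma)$. □
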